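\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{\x^\star}
\newcommand{\us}{\bu^\star}
\newcommand{\xo}{\x^\circ}
\newcommand{\cB}{\mathcal{B}}
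\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hdome}{\mathcal{D}_{\mathrm{H}}}
\newcommand{\Gdome}{\mathcal{D}_{\mathrm{gap}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Scr}{Scr}

\begin{document}

\title{How far beyond the H\"older dome?\\ Sharp limits of dual cutting half-spaces for Lasso screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The H\"older dome is a safe region for Lasso obtained by cutting a ball with one ``dual cutting half-space''. We determine how much can be gained by choosing this half-space better, or by using several of them. We consider Gaussian dictionaries with $n$ atoms in $\R^m$, with $n$ proportional to $m$, and let $s$ be the size of the support of the solution. First, the best $k=o(m)$ half-spaces screen only $\Theta(\sqrt{kn})$ more atoms than the smallest H\"older dome. We find the leading constant for every $k$, including $k=1$; it depends on $k$ through $\frac13[(k+1)^{3/2}-(k-1)^{3/2}]$. For $k=O(m^{1/3})$ this law assumes a dual point close enough to the dual solution. Second, all dual cutting half-spaces together screen, up to $o(n)$ atoms, like a dome whose radius is multiplied by $\sqrt{1-s/m}$. Each law consists of a bound valid for every choice of half-spaces and a construction attaining it.
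\end{abstract}

\section{Introduction}

Many tasks in statistics and signal processing require approximating an observation $\y\in\R^m$ with a few columns, or \emph{atoms}, of a dictionary $\A=[\ba_1,\dots,\ba_n]\in\R^{m\times n}$. A standard tool is the Lasso problem
\begin{equation}\label{eq:primal}
\xs\in\operatorname*{argmin}_{\x\in\R^n}\ P(\x)\triangleq\tfrac12\|\y-\A\x\|^2+\lambda\|\x\|_1,\qquad\lambda>0 .
\end{equation}

\emph{Safe screening}, introduced by El Ghaoui \emph{et al.}~\cite{elghaoui}, speeds up the solution of~\eqref{eq:primal} by certifying that some entries of $\xs$ vanish. The certificate is a \emph{safe region}, that is, a set known to contain the dual solution. Most safe regions are balls cut by $k$ half-spaces. Xiang \emph{et al.}~\cite{xiang} ask whether increasing $k$ is worthwhile and examine the cases $k\le2$ numerically. Wang and Ramadge~\cite{wang} study the evaluation of the test for general $k$.

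The GAP regions of Fercoq \emph{et al.}~\cite{fercoq} have a radius of about $\sqrt{2\gap}$, where $\gap$ is the current duality gap. Their identification time is analyzed in~\cite{ndiaye}. Tran \emph{et al.}~\cite{holder} described all the half-spaces containing the dual feasible set, which they call \emph{dual cutting half-spaces}. One member of this family gives their \emph{H\"older dome}, a subset of the GAP regions. The same dome was obtained by Yamada and Yamada~\cite{yamada} under the name dynamic Sasvi. It is also contained in the dynamic EDPP ball~\cite{yamada} and in the more recent RYU ball~\cite{ryu}. These results compare particular regions. They leave open how much screening power remains in the rest of the family described in~\cite{holder}.

In this paper, we answer this question asymptotically for the Gaussian dictionaries on which the H\"older dome was tested in~\cite{holder}. The half-spaces may be selected with unlimited computation and full knowledge of the solution. Replacing the GAP dome by the H\"older dome screens $\Theta(n)$ additional atoms. We show that no further gain of this order is possible with $o(n)$ dual cutting half-spaces, once the dome of smallest radius is used. We then compute the lower-order gain that is possible, with its exact constant. In particular, the smallest dome is not the most effective one: a slightly larger, tilted dome screens $\Theta(\sqrt n)$ more atoms. Finally, we compute the power of the whole family. To our knowledge, no matching upper and lower bounds were known for these quantities, even for $k=1$.

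Section~\ref{sec:not} fixes the notations and Section~\ref{sec:back} recalls the relevant safe regions. Section~\ref{sec:cuts} formulates the problem and gives two facts valid for every dictionary. Section~\ref{sec:gauss} contains the main results. All proofs are in the appendix.

\section{Notations}\label{sec:not}

Matrices and vectors are written in bold, and $\x(i)$ is entry $i$ of $\x$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $z_+=\max(z,0)$. For a set of indices $\cT$, $\A_\cT$ is the corresponding submatrix of columns and $\one_\cT$ is the indicator vector. The orthogonal projector onto a subspace $\cW$ is $\Pj_\cW$, and $\dagger$ denotes the pseudo-inverse. The closed ball with center $\bo$ and radius $r$ is $\cB(\bo,r)$. As in~\cite{holder}, $\Rad(\cR)$ is half the diameter of $\cR$.

For random quantities, $o(\cdot)$ refers to convergence in probability as $m\to\infty$. The symbols $O(\cdot)$ and $\asymp$ denote one-sided and two-sided bounds, with deterministic constants, that hold with probability tending to one. Throughout, $m\ge3$ and $\|\ba_i\|=1$.

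\section{Background}\label{sec:back}

\subsection{Dual problem and optimality conditions}

The dual of~\eqref{eq:primal} maximizes $D(\bu)\triangleq\frac12\|\y\|^2-\frac12\|\y-\bu\|^2$ over $\cU\triangleq\{\bu:\|\A^\top\bu\|_\infty\le\lambda\}$. Its solution $\us$ is the projection of $\y$ onto $\cU$, and
\begin{equation}\label{eq:kkt}
\us=\y-\A\xs,\qquad \ip{\A\xs}{\us}=\lambda\|\xs\|_1 .
\end{equation}
We write $\gap(\x,\bu)\triangleq P(\x)-D(\bu)$. The support of $\xs$ is $\cS$, and $s\triangleq|\cS|$.

\subsection{Safe screening}

A compact region $\cR\ni\us$ \emph{screens} atom $i$ if $\max_{\bv\in\cR}|\ip{\ba_i}{\bv}|<\lambda$. In that case $\xs(i)=0$. We let $\Scr(\cR)$ be the number of atoms screened by $\cR$. We also define the \emph{margins} and their counting function:
\[
\delta_i(\bv)\triangleq\lambda-|\ip{\ba_i}{\bv}|,\qquad \delta_i\triangleq\delta_i(\us),\qquad N(r)\triangleq|\{i:\delta_i>r\}| .
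\]
Thus $N(r)$ is the number of atoms screened by $\cB(\us,r)$.

\subsection{GAP and H\"older domes}

Let $\bu\in\cU$, $\bc\triangleq\frac12(\y+\bu)$ and $R\triangleq\frac12\|\y-\bu\|$. The ball $\cB_\bu\triangleq\cB(\bc,R)$ is safe~\cite{liu}. It is the set on which the function
\[
q(\bv)\triangleq R^2-\|\bv-\bc\|^2=\ip{\y-\bv}{\bv-\bu}
\]
is nonnegative. By~\cite[Lemma~1]{holder}, the half-spaces containing $\cU$ are the sets $\{\bv:\ip{\A\x}{\bv}\le b\}$ with $\x\in\R^n$ and $b\ge\lambda\|\x\|_1$. For screening it is therefore enough to consider
\[
\cH(\x)\triangleq\{\bv:\ip{\A\x}{\bv}\le\lambda\|\x\|_1\},
\]
which we call \emph{cuts} for short. The H\"older and GAP domes are
\[
\Hdome(\x,\bu)\triangleq\cB_\bu\cap\cH(\x),\qquad
\Gdome(\x,\bu)\triangleq\cB_\bu\cap\{\bv:\ip{\y-\bc}{\bv-\bc}\le\gap(\x,\bu)-R^2\},
\]
and $\Hdome(\x,\bu)\subseteq\Gdome(\x,\bu)$ by~\cite[Theorem~2]{holder}.

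\section{Safe regions with several dual cutting half-spaces}\label{sec:cuts}

Given $\bu\in\cU$, the best performance achievable with $k$ cuts, and with all of them, is
\[
M_k(\bu)\triangleq\max_{\x_1,\dots,\x_k\in\R^n}\Scr\Big(\cB_\bu\cap\bigcap_{l=1}^k\cH(\x_l)\Big),\qquad
M_\infty(\bu)\triangleq\Scr(\cB_\bu\cap\cU).
\]
Note that $M_k(\bu)$ also bounds the total number of atoms screened by $k$ separate H\"older domes built on $\bu$.

Our reference is the H\"older dome of smallest radius. Let $\bp$ be the projection of $\bc$ onto $\cU$, and let $\xo$ solve~\eqref{eq:primal} with $\y$ replaced by $\bc$. Then $\A\xo=\bc-\bp$ and $\ip{\A\xo}{\bp}=\lambda\|\xo\|_1$. We set
\[
\rho\triangleq\sqrt{q(\bp)},\qquad d\triangleq\|\bu-\us\|,\qquad \Delta\triangleq P(\x)-P(\xs)+\tfrac12d^2 .
\]

\begin{lemma}\label{lem:radius}
For all $\x\in\R^n$ and $\bu\in\cU$,
\[
\tfrac14d^2\le\rho^2=\Rad(\Hdome(\xo,\bu))^2\le\Rad(\Hdome(\x,\bu))^2\le\gap(\x,\bu)\le\rho^2+\Delta .
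\]
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The bound of the squared radius by the gap is known~\cite{yamada,ryu}. The lemma shows that the dome of~\cite{holder} has nearly the smallest radius when $\Delta\ll\gap$. If also $\gap\ll R^2$, the ratio of the H\"older and GAP radii is close to $1/\sqrt2$, in agreement with the limit $0.7$ reported in~\cite{holder}. This regime is natural for dual scaling. On a fixed instance, if $\x$ has the signs of $\xs$ and $\bu$ is the rescaled residual, then $\Delta=O(\|\x-\xs\|^2)$, whereas $\gap-\Delta=\ip{\A\xs}{\us-\bu}$ is linear in the dual error.

The next result is a first limit on what $k$ half-spaces can do. It is also proved in Appendix~\ref{app:basic}, using the decomposition along the span of the normals from~\cite{xiang,wang}.

\begin{proposition}\label{prop:budget}
Let $\cR$ be a safe region formed by $\cB_\bu$ and any $k$ half-spaces. For every $\bv\in\cR$ with $q(\bv)>0$,
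\[
\sum_{i\ \mathrm{screened\ by}\ \cR}\Big(1-\frac{\delta_i(\bv)^2}{q(\bv)}\Big)_+\le(k+1)\|\A\|^2 .
\]
\end{proposition}

For cuts one can always take $\bv=\bp$. An atom whose margin falls short of $\rho$ by a small fraction $t$ then consumes about $2t$ of the budget on the right-hand side. If the margins are evenly spread, the $j$ cheapest such atoms consume an amount of order $j^2/n$. This suggests a gain of order $\sqrt{kn}$ at most, which the next section establishes and makes exact.

\section{Sharp limits for Gaussian dictionaries}\label{sec:gauss}

We make the following assumptions.
\begin{itemize}
\item[(A1)] The atoms are independent normalized Gaussian vectors, and $\y$ is a unit vector independent of $\A$. As $m\to\infty$, $n/m\to\gamma\in(1,\infty)$ and $\lambda=\lambda_0/\sqrt m$ for a fixed $\lambda_0>0$.
\item[(A2)] The couple $(\x,\bu)\in\R^n\times\cU$ may depend on $(\A,\y)$ in any measurable way. For some constants $0<\alpha<\alpha'<1$, we have $\alpha\lambda\le\rho\le\alpha'\lambda$ with probability tending to one.
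\end{itemize}
The distribution in (A1) is that of the first simulation setup of~\cite{holder}, and the scaling of $\lambda$ gives $s\asymp m$. Assumption (A2) selects the phase in which screening is under way: the smallest dome screens a fraction of the inactive atoms that is bounded away from $0$ and $1$. Nothing is assumed about the solver producing $(\x,\bu)$.

Our first theorem gives the screened fractions.

\begin{theorem}\label{th:fraction}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] If $\gap(\x,\bu)=O(\lambda^2)$, then
\[
\Scr(\Gdome(\x,\bu))=N\big(\sqrt{2\gap(\x,\bu)}\big)+o(n),\qquad
\Scr(\Hdome(\x,\bu))=N\big(\Rad(\Hdome(\x,\bu))\big)+o(n).
\]
\item[(ii)] If $1\le k=o(n)$, then $M_k(\bu)=N(\rho)+o(n)$.
\item[(iii)] $M_\infty(\bu)=N\big(\rho\sqrt{1-s/m}\big)+o(n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fraction}. When $\Delta=o(\gap)$, each region therefore screens like a ball centered at $\us$ with the following squared radius:
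\begin{center}
\begin{tabular}{cccc}
GAP dome & H\"older dome & best $o(n)$ cuts & all cuts\\ \hline
$2\gap$ & $\gap$ & $\gap$ & $(1-s/m)\gap$
\end{tabular}
\end{center}
The H\"older dome is worth a factor $2$ in the duality gap, and the whole remainder of the family is worth a factor $m/(m-s)$. If $s=m/10$, for instance, using every cut amounts to decreasing the gap by ten percent.

Our second theorem resolves the error term in~(ii). Define
\begin{equation}\label{eq:nu}
\Gamma_k\triangleq\frac{(k+1)^{3/2}-(k-1)^{3/2}}{3},\qquad
\nu\triangleq(n-s)\,\frac{\rho\,\exp\big(-m(\lambda-\rho)^2/(2\|\us\|^2)\big)}{\int_0^\lambda\exp\big(-mz^2/(2\|\us\|^2)\big)\,\mathrm dz}.
\end{equation}
The number $\nu$ is the density of the margins at $\rho$, per unit of relative change of the radius. We will see that $\nu\asymp n$. Moreover $\Gamma_1=2\sqrt2/3$ and $\Gamma_k\sim\sqrt k$ as $k\to\infty$.

\begin{theorem}\label{th:gain}
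Assume (A1) and (A2). Let $1\le k=o(m)$ and $d=o\big((k/m)^{3/4}\big)$. Then
\begin{equation}\label{eq:gain}
M_k(\bu)-\Scr(\Hdome(\xo,\bu))=(1+o(1))\;\Gamma_k\,\sqrt{\frac{\nu s}{m}}\ \asymp\ \sqrt{kn}.
\end{equation}
If $\Delta=o\big(\gap(\x,\bu)\sqrt{k/m}\big)$, then the condition on $d$ holds, and~\eqref{eq:gain} also holds with $\Hdome(\x,\bu)$ in place of $\Hdome(\xo,\bu)$.
\end{theorem}

The proof is in Appendix~\ref{app:gain}. Since $d\le2\rho$, the condition on $d$ is automatic when $k/m^{1/3}\to\infty$. Both conditions hold for all $k\geq1$ when $\Delta=o(\gap^{3/2})$, and in particular when $\Delta$ is quadratic in the gap. One example is $\x=\xs$ and $\bu=(1-\epsilon)\us$, with $\epsilon$ tuned to satisfy (A2). Indeed $\epsilon\lambda\|\xs\|_1=q(\us)\le\rho^2$, so Lemma~\ref{lem:random}(c) below gives $\Delta=O(m^{-2}\log m)$. We do not claim that the iterates of a given solver satisfy the condition on $\Delta$ as $m\to\infty$. Theorem~\ref{th:fraction} does not need it.

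The cuts attaining~\eqref{eq:gain} are small tilts of $\cH(\xo)$ towards the atoms with margin close to $\rho$. They are built from $\xs$, so they prove that the bound is sharp but do not provide a faster solver.

\section{Conclusion}

We determined how far the H\"older dome can be improved by dual cutting half-spaces on Gaussian dictionaries. With $k=o(n)$ cuts the gain over the smallest dome is $o(n)$ atoms, and Theorem~\ref{th:gain} gives its leading term. With all cuts, the effective radius shrinks by the factor $\sqrt{1-s/m}$. For sparse solutions, a substantial improvement must therefore come from a better primal-dual couple, or from regions that exclude feasible points of $\cB_\bu$. The exact trade-off for $k$ proportional to $m$ remains open. So does the case of coherent dictionaries, for which $\|\A\|$ is large and Proposition~\ref{prop:budget} leaves more room.

\appendices
\section{Proofs}

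\subsection{Proofs of Lemma~\ref{lem:radius} and Proposition~\ref{prop:budget}}\label{app:basic}

We use two elementary facts. First, if $\bo$ is the projection of $\bc$ onto a closed convex set $\cK$, then
\begin{equation}\label{eq:proj}
q(\bv)+\|\bv-\bo\|^2\le q(\bo)\qquad\text{for all }\bv\in\cK .
\end{equation}
Second, let $\cR$ be the intersection of $\cB_\bu$ with some half-spaces, let $\bv\in\cR$, and let $\cW$ be spanned by $\bc-\bv$ and the normals. By Pythagoras' theorem,
\begin{equation}\label{eq:disc}
\cR\supseteq\{\bv+\boldsymbol\xi:\ \boldsymbol\xi\perp\cW,\ \|\boldsymbol\xi\|^2\le q(\bv)\}.
\end{equation}

By~\eqref{eq:disc}, a screened atom satisfies $\delta_i(\bv)^2>q(\bv)(1-\|\Pj_\cW\ba_i\|^2)$. Proposition~\ref{prop:budget} follows because
\begin{equation}\label{eq:trace}
\textstyle\sum_i\|\Pj_\cW\ba_i\|^2\le\|\A\|^2\dim\cW .
\end{equation}

We turn to the lemma. Every H\"older dome contains $\bp$, so its radius is at least $\rho$ by~\eqref{eq:disc}. The projection of $\bc$ onto $\cH(\xo)$ is $\bp$, so $\Hdome(\xo,\bu)\subseteq\cB(\bp,\rho)$ by~\eqref{eq:proj}. For $\bv\in\Hdome(\x,\bu)$,
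\[
\|\bv-\bc+\tfrac12\A\x\|^2\le R^2+\lambda\|\x\|_1-\ip{\A\x}{\bc}+\tfrac14\|\A\x\|^2=\gap(\x,\bu)-\tfrac14\|\y-\A\x-\bu\|^2 ,
\]
which bounds the squared radius by the gap. Finally, $\rho^2$ is the maximum of $q$ on $\cU$. Hence $\gap(\x,\bu)=q(\us)+\Delta\le\rho^2+\Delta$, and $\rho^2\ge q(\frac12(\bu+\us))=\frac12q(\us)+\frac14d^2\ge\frac14d^2$. \qed

\subsection{Two deterministic lemmas}

The first lemma shows that an atom is not screened. It refines~\eqref{eq:disc} by ignoring the part of each cut that uses atoms with a large margin. This is the source of the factor $s/m$.

\begin{lemma}\label{lem:witness}
Let $\cJ\subseteq\{1,\dots,n\}$, and let $\bar\x_l$ be obtained from $\x_l$ by zeroing the entries outside $\cJ$. Let $\bv\in\bigcap_l\cH(\bar\x_l)$ and $r\ge0$ satisfy $r^2\le q(\bv)$ and $\delta_j(\bv)\ge0$ for all $j\notin\cJ$. Let $\cW$ be a subspace containing $\bc-\bv$ and all $\A\bar\x_l$, and let $\Q=\mathbf I-\Pj_\cW$. Suppose that $\Q\ba_i\ne\mathbf 0$ and
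\[
r\,|\ip{\ba_j}{\Q\ba_i}|\le\delta_j(\bv)\,\|\Q\ba_i\|\qquad\text{for all }j\notin\cJ\cup\{i\}.
\]
If $\cB_\bu\cap\bigcap_l\cH(\x_l)$ screens atom $i$, then $\delta_i(\bv)>r\|\Q\ba_i\|$.
\end{lemma}

\begin{proof}
Suppose that $\delta_i(\bv)\le r\|\Q\ba_i\|$. Let $\bv'=\bv\pm\delta_i(\bv)_+\Q\ba_i/\|\Q\ba_i\|^2$, with the sign chosen so that $|\ip{\ba_i}{\bv'}|\ge\lambda$. The vector $\bv'-\bv$ is orthogonal to $\cW$ and has norm at most $r$. Thus $\bv'\in\cB_\bu\cap\bigcap_l\cH(\bar\x_l)$. Moreover $|\ip{\ba_j}{\bv'}|\le\lambda$ for all $j\notin\cJ$: this follows from the hypothesis if $j\ne i$, and holds with equality if $j=i$. Therefore
\[
\ip{\A\x_l}{\bv'}\le\lambda\|\bar\x_l\|_1+\lambda\|\x_l-\bar\x_l\|_1=\lambda\|\x_l\|_1 .
\]
So $\bv'$ lies in the region, and atom $i$ is not screened.
\end{proof}

The second lemma shows that an atom is screened. It encloses the region in balls by adding a cut to the equation of $\cB_\bu$, a device also used in~\cite{yamada}.

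\begin{lemma}\label{lem:tilt}
Let $\tau\in[0,1]$, $\x_\bh\triangleq(1-\tau)\xo+\frac\tau2\xs+\bh$ and $\tilde\bp\triangleq(1-\tau)\bp+\frac\tau2(\bu+\us)$. Both $\bp$ and $\tilde\bp$ are within distance $d/2$ of $\us$. If $|\bh_l(j)|\le\frac\tau2|\xs(j)|$ for all $l$ and $j$, then for every $\bh$ in the convex hull of $\bh_1,\dots,\bh_k$,
\[
\cB_\bu\cap\bigcap_l\cH(\x_{\bh_l})\subseteq\cB\Big(\tilde\bp-\A\bh,\ \sqrt{\rho^2+(1+\tau)\|\A\bh\|^2+\tau d^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $F(\x)=\sum_j\big(\lambda|\x(j)|-\x(j)\ip{\ba_j}{\bp}\big)$. Each term is nonnegative, convex and positively homogeneous, and $F(\xo)=0$. Put $\be=\bp-\us$ and $\be'=\frac12(\bu+\us)-\bp=\A(\xo-\frac12\xs)$. Since $\ip{\A\xo}{\be}=\ip{\bc-\bp}{\bp-\us}\ge0$, we get from~\eqref{eq:kkt}
\[
0\le F(\xs)=-\ip{\A\xs}{\be}\le2\ip{\be'}{\be}\le\tfrac12\|\be+\be'\|^2=\tfrac18d^2 .
\]
In particular $\ip{\be}{\be'}\ge0$, so $\be$, $\be'$ and $\tilde\bp-\us=\be+\tau\be'$ have norm at most $\|\be+\be'\|=d/2$.

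Entry $j$ of $\frac\tau2\xs+\bh_l$ lies between $0$ and $\tau\xs(j)$. Hence $F(\x_{\bh_l})\le\tau F(\xs)\le\tau d^2/8$. Every $\bv$ in the region thus satisfies $\ip{\A\x_\bh}{\bv-\bp}\le\tau d^2/8$ for $\bh=\bh_1,\dots,\bh_k$. This inequality is affine in $\bh$, so it holds on the convex hull. Using $\|\bv-\bc\|^2\le\rho^2+\|\A\xo\|^2$ and $\bc=\bp+\A\xo$,
\[
\|\bv-\bc+\A\x_\bh\|^2\le\rho^2+\|\A(\x_\bh-\xo)\|^2+2\ip{\A\x_\bh}{\bv-\bp}\le\rho^2+\|\A\bh-\tau\be'\|^2+\tfrac14\tau d^2 .
\]
To conclude, note that $\bc-\A\x_\bh=\tilde\bp-\A\bh$ and $\|\A\bh-\tau\be'\|^2\le(1+\tau)\|\A\bh\|^2+(\tau+\tau^2)d^2/4$.
\end{proof}

\subsection{Properties of the random instance}

Given $1\le k=o(m)$, we set
\[
\kappa\triangleq\frac sm,\qquad\theta\triangleq\sqrt{\frac km},\qquad\eta\triangleq\max\{\theta^{1/4},(\log m)^{-1/2}\},\qquad\mu\triangleq\sqrt{\frac{\log m}{m}},\qquad\cS_+\triangleq\{i:\delta_i\le\eta\lambda\}.
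\]
The following properties do not involve $(\x,\bu)$. This is why the couple may depend arbitrarily on the data.

\begin{lemma}\label{lem:random}
Under (A1), the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $\|\A\|=O(1)$, $\max_{i\ne j}|\ip{\ba_i}{\ba_j}|=O(\mu)$ and $\|\A^\top\y\|_\infty=O(\mu)$. Moreover $\kappa\le1$, and $\kappa$, $\|\us\|$, $\|\y-\us\|$ are all $\asymp1$.
\item[(b)] $N(0)=n-s$, and $N(r)-N(r')=O(m(r'-r)/\lambda+\log m)$ for all $0\le r\le r'$. This difference is $\asymp m$ if $r'\le\lambda$ and $r'-r\asymp\lambda$. Uniformly in $\rho\in[\alpha\lambda,\alpha'\lambda]$ and $t=O(\theta)$, we have $\nu\asymp m$ and
\begin{equation}\label{eq:count}
N(\rho(1-t))=N(\rho)+\nu t+o(\theta m).
\end{equation}
\item[(c)] There is $\cS_-\subseteq\cS$ such that $|\cS_+\setminus\cS_-|=o(m)$ and $|\xs(j)|\ge\eta\lambda$ on $\cS_-$. Let $\Pj_\pm$ be the projector onto the range of $\A_{\cS_\pm}$. Uniformly over the sets $\cT$ disjoint from $\cS_+$ with $|\cT|\le\eta m$,
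\begin{equation}\label{eq:rip}
\|\A_\cT^\top\Pj_\pm\A_\cT-\kappa\mathbf I\|=o(1).
\end{equation}
\item[(d)] For all distinct $i,j\notin\cS_+$, $|\ip{\ba_i}{\Pj_+\ba_j}|=O(\mu)$ and $\|\A_{\cS_-}^\dagger\ba_i\|_\infty\le m^{-0.45}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $\y$. Besides concentration on the sphere, we use three published results. Let $\mathbf Z$ be an $m_1\times m_2$ standard Gaussian matrix with $m_2\le m_1$.
\begin{itemize}
\item The singular values of $\mathbf Z$ are within $\sqrt{m_2}+z$ of $\sqrt{m_1}$ with probability at least $1-2e^{-z^2/2}$~\cite[Theorem~II.13]{ds}.
\item If $j=m_1-m_2\ge4$ and $z\ge1$, then $\|\mathbf Z^\dagger\|\le ez\sqrt{m_1}/(j+1)$ with probability at least $1-z^{-(j+1)}$~\cite[Proposition~10.4]{hmt}.
\item For atoms in general position, which is almost sure here, the Lasso solution is unique and its active atoms are linearly independent~\cite{tib}. In particular $s\le m$.
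\end{itemize}

(a) The first three bounds follow from the first result and from concentration on the sphere. A positive fraction of the atoms satisfy $|\ip{\ba_i}{\y}|\ge2\lambda$, hence $|\ip{\ba_i}{\y-\us}|\ge\lambda$. Since $\|\A\|=O(1)$, this gives $\|\y-\us\|\ge\epsilon_0$ for a constant $\epsilon_0>0$. By~\eqref{eq:kkt}, $\|\A\xs\|^2\le\ip{\A\xs}{\y}$. So the projection of $\y$ onto the range of $\A_\cS$ has norm at least $\epsilon_0$.

Now fix a set of $\lfloor\epsilon_1m\rfloor$ atoms, with $\epsilon_1\le\epsilon_0^2/4$. The projection of $\y$ onto their span has norm at least $\epsilon_0$ with probability at most $e^{-\epsilon_2m}$, where $\epsilon_2>0$ depends only on $\epsilon_0$. There are $e^{O(\epsilon_1\log(1/\epsilon_1))m}$ such sets. For a small constant $\epsilon_1$, a union bound therefore gives $s\ge\epsilon_1m$. Finally $\lambda\sqrt s/\|\A\|\le\|\us\|\le\|\y\|=1$.

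(b) Let $\bu^{(i)}$ be the dual solution with atom $i$ removed. It is independent of $\ba_i$, and equals $\us$ if $i\notin\cS$. So almost surely $\delta_i>0$ for all $i\notin\cS$. Consequently, up to a null set, $\cS$ equals a given set $\cS_0$ if and only if the Lasso restricted to $\cS_0$ has a solution with full support and its residual has correlation in $(-\lambda,\lambda)$ with every other atom.

Given $\cS$ and $\A_\cS$, the other atoms are therefore independent and uniform on $\{\ba:\|\ba\|=1,\ |\ip{\ba}{\us}|<\lambda\}$. The variables $\lambda-\delta_i$ are then i.i.d.\ on $(0,\lambda)$, with density proportional to
\[
(1-z^2/\|\us\|^2)^{(m-3)/2}=(1+o(1))\exp\big(-mz^2/(2\|\us\|^2)\big).
\]
By (a), this density is $\asymp1/\lambda$, and it varies by a factor $1+o(1)$ on intervals of length $o(\lambda)$. Also $n-s\asymp m$, since $\gamma>1$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $(n-s)$-quantiles. It follows that, simultaneously for all intervals, the number of margins in the interval differs from its mean $L$ by $O(\sqrt{L\log m}+\log m)$. All claims follow, because $\theta m\ge\sqrt m$.

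(c) Let $j\in\cS$. By uniqueness, $|\ip{\ba_j}{\bu^{(j)}}|>\lambda$. Moreover $\us$ is the dual solution with atom $j$ removed and observation $\y-\xs(j)\ba_j$. Projections are nonexpansive, so $\|\us-\bu^{(j)}\|\le|\xs(j)|$. Thus $0<|\xs(j)|<\eta\lambda$ implies $\lambda<|\ip{\ba_j}{\bu^{(j)}}|<(1+\eta)\lambda$. This event has probability at most $\eta$, because $|\ip{\ba_j}{\bu^{(j)}}|$ has a nonincreasing density given $\bu^{(j)}$. By Markov's inequality there are $o(m)$ such indices. We obtain $\cS_-$ by removing them from $\cS$, and then removing the largest indices, if necessary, until $|\cS_-|\le m-\lceil\eta m\rceil$. Together with (b), this gives $|\cS_+\setminus\cS_-|=o(m)$. Both $\Pj_\pm$ thus have rank $s+o(m)$.

Now condition also on all the $\ip{\ba_i}{\us}$ and on $\A_{\cS_+}$. This fixes $\Pj_\pm$. Let $\hat\bu=\us/\|\us\|$. For $i\notin\cS_+$, the components of the $\ba_i$ orthogonal to $\hat\bu$ have independent uniform directions, and $\ip{\ba_i}{\hat\bu}=O(m^{-1/2})$. We can therefore write
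\begin{equation}\label{eq:repr}
\sqrt m\,\ba_i=r_i\big(\bg_i-\ip{\bg_i}{\hat\bu}\hat\bu\big)+O(1)\,\hat\bu ,
\end{equation}
with independent standard Gaussian vectors $\bg_i$ and $\max_i|r_i-1|=o(1)$. Apply the singular value bound, with $z=\eta^{1/4}\sqrt m$, to the matrices $[\Pj_\pm\bg_i]_{i\in\cT}$ and to the vector $(\ip{\bg_i}{\hat\bu})_{i\in\cT}$. Take a union bound over the $e^{O(\eta\log(1/\eta))m}$ sets $\cT$. The matrices have singular values $(\sqrt\kappa+o(1))\sqrt m$, and the terms along $\hat\bu$ in~\eqref{eq:repr} form a matrix of norm $o(\sqrt m)$. This proves~\eqref{eq:rip}.

(d) Before any conditioning, apply the pseudo-inverse bound with $j=\lceil\eta m\rceil$ and $z=4^{n/j}$ to all sets of $m-j$ unnormalized atoms. There are at most $2^n$ such sets, and all unnormalized atoms have norm at most $2\sqrt m$ with probability tending to one. Hence $\|\A_{\cS_-}^\dagger\|\le e^{O(1/\eta)}=m^{o(1)}$. Under the conditioning of (c), let $\boldsymbol\xi$ be independent of $\bg_i$. By~\eqref{eq:repr} and a Gaussian tail bound, $|\ip{\ba_i}{\boldsymbol\xi}|=O(\mu\|\boldsymbol\xi\|)$ with probability at least $1-m^{-3}$. It remains to take for $\boldsymbol\xi$ the vectors $\Pj_+\ba_j$ and the rows of $\A_{\cS_-}^\dagger$.
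\end{proof}

Convergence in probability can be checked along almost surely convergent subsequences. From now on we thus consider a deterministic sequence of instances satisfying Lemma~\ref{lem:random} and the hypotheses of the theorem being proved. We may also assume that $k$ is constant or tends to infinity. Flipping the sign of an atom changes neither $\cU$, nor the family of cuts, nor properties (a)--(d). So we assume that $\ip{\ba_i}{\us}\ge0$ for all $i$.

We record three consequences of the lemma.

\emph{Single domes.} If $\|\bo-\us\|=O(\lambda)$, then $\bc-\bo$ is within $O(\lambda)$ of $\frac12(\y-\us)$, because $d\le2\rho$. By (a),
\begin{equation}\label{eq:axis}
\|\bc-\bo\|\asymp1,\qquad\max_i|\ip{\ba_i}{\bc-\bo}|=O(\mu).
\end{equation}
Let $\cR$ be a safe dome cut from $\cB_\bu$ with $r=\Rad(\cR)\asymp\lambda$, and let $\bo$ be the projection of $\bc$ onto its half-space. By~\eqref{eq:proj} and~\eqref{eq:disc}, $r^2=q(\bo)$ and $\us\in\cR\subseteq\cB(\bo,r)$. So~\eqref{eq:axis} applies, and the normal is parallel to $\bc-\bo$. Atom $i$ is thus screened if $\delta_i(\bo)>r$, and only if $\delta_i(\bo)>r(1-O(\mu^2))$. Let $\chi=\|\bo-\us\|^{2/3}$. Since $\|\A\|=O(1)$, we have $|\delta_i(\bo)-\delta_i|\le\chi\lambda$ for all but $O(\chi m)$ atoms. By (b),
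\begin{equation}\label{eq:dome}
\Scr(\cR)=N(r)+O\big(m\|\bo-\us\|^{2/3}+\log m\big).
\end{equation}

\emph{Nearly active atoms.} Let $\cJ'\triangleq\{j\notin\cS_+:|\ip{\ba_j}{\bp-\us}|>\eta\lambda/2\}$ and $\cJ\triangleq\cS_+\cup\cJ'$. Then
\begin{equation}\label{eq:J}
|\cJ'|=O(md^2/\eta^2),\qquad\delta_j(\bp)\ge\eta\lambda/2\quad\text{for }j\notin\cJ .
\end{equation}
In particular $\xo$ is supported in $\cJ$, so $\bc-\bp$ lies in the range of $\A_\cJ$.

\emph{Tilted cuts.} Fix $\tau=m^{-2/5}$. Call $\bw\in\R^n$ a \emph{tilt} if it vanishes on $\cS_+$ and $\|\bw\|_1=O(1)$. Associate with it the cut $\cH(\x_\bh)$, where $\bh=\rho\A_{\cS_-}^\dagger\A\bw$ is padded with zeros outside $\cS_-$. Then $\A\bh=\rho\Pj_-\A\bw$. By (d), $\|\bh\|_\infty=O(\lambda m^{-0.45})\le\tau\eta\lambda/2$ for large $m$, so Lemma~\ref{lem:tilt} applies. Consider the region defined by some tilts, and let $\bw$ be in their convex hull. For every $\bv$ in the region and both signs,
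\begin{equation}\label{eq:test}
\pm\ip{\ba_i}{\bv}\le\pm\ip{\ba_i}{\tilde\bp}\mp\rho\ip{\ba_i}{\Pj_-\A\bw}+\rho\sqrt{1+(1+\tau)\|\Pj_-\A\bw\|^2+\tau d^2/\rho^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:fraction}}\label{app:fraction}

Item (i) follows from~\eqref{eq:dome}, Lemma~\ref{lem:radius} and Lemma~\ref{lem:random}(b), because the GAP dome has squared radius $2\gap-\gap^2/R^2$ and $R\asymp1$.

For (ii), $M_k(\bu)\ge N(\rho)-o(n)$ by~\eqref{eq:dome} applied to $\Hdome(\xo,\bu)$. Since $M_k$ is nondecreasing in $k$, the reverse inequality follows from Theorem~\ref{th:gain} with $\max(k,\lceil\sqrt m\rceil)$ cuts, for which the condition on $d$ is automatic. The proof of that theorem does not use the present one.

For (iii), we use Lemma~\ref{lem:random} with $k=1$ and fix $\epsilon>0$.

\emph{Lower bound.} All but $O(\eta^{-2})$ atoms satisfy $|\ip{\ba_i}{\tilde\bp-\us}|\le\eta\rho$. For such an atom $i\notin\cS_+$, use~\eqref{eq:test} with $\bw=\pm a\one_{\{i\}}$ and $a=(1-\kappa+\epsilon^2)^{-1/2}$. By~\eqref{eq:rip}, every $\bv\in\cB_\bu\cap\cU$ satisfies
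\[
|\ip{\ba_i}{\bv}|\le\lambda-\delta_i+\rho\big(\sqrt{1+a^2\kappa}-a\kappa+o(1)\big).
\]
Now $\sqrt{1+a^2\kappa}-a\kappa=a(\sqrt{1+\epsilon^2}-\kappa)\le1/a\le\sqrt{1-\kappa}+\epsilon$. Hence $M_\infty(\bu)\ge N(\rho(\sqrt{1-\kappa}+2\epsilon))-o(m)$.

\emph{Upper bound.} We use Lemma~\ref{lem:witness} with the $2n$ cuts $\cH(\pm\one_{\{j\}})$, $\bv=\bp$, $r=\rho$, and $\cW$ the range of $\A_\cJ$. Write $\Pj_\cW=\Pj_++\Pj'$, where $\Pj'$ is a projector of rank at most $|\cJ'|=O(\eta^{-2})$. By~\eqref{eq:trace}, $\|\Pj'\ba_i\|\le\eta^2$ for all but $O(\eta^{-6})=o(m)$ atoms. For such an atom $i\notin\cJ$, Lemma~\ref{lem:random} gives
\[
\|\Q\ba_i\|^2=1-\kappa+o(1),\qquad|\ip{\ba_j}{\Q\ba_i}|\le O(\mu)+\eta^2=o(\eta)\quad\text{for }j\notin\cJ\cup\{i\}.
\]
Suppose that $\delta_i\le\rho(\sqrt{1-\kappa}-\epsilon)$. Then $\|\Q\ba_i\|\ge\epsilon/2$, so the hypothesis of Lemma~\ref{lem:witness} holds by~\eqref{eq:J}. Also $\delta_i(\bp)\le\delta_i+\eta\lambda/2\le\rho\|\Q\ba_i\|$, so atom $i$ is not screened. Atoms in $\cS$ are never screened, and $|\cJ\setminus\cS|=o(m)$. Hence $M_\infty(\bu)\le N(\rho(\sqrt{1-\kappa}-\epsilon)_+)+o(m)$.

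By Lemma~\ref{lem:random}(b), both bounds are within $O(\epsilon m)$ of $N(\rho\sqrt{1-\kappa})$. Since $\epsilon$ is arbitrary, (iii) follows. \qed

\subsection{Proof of Theorem~\ref{th:gain}}\label{app:gain}

The hypothesis on $d$ reads $d^2=o(\theta^3)$. We set
\[
t_i\triangleq1-\delta_i/\rho,\qquad\zeta\triangleq\sqrt{\kappa/\nu}\asymp m^{-1/2}.
\]
Thus $\nu\zeta^2=\kappa$ and $\Gamma_k\nu\zeta=\Gamma_k\sqrt{\kappa\nu}\asymp\theta m$. Equation~\eqref{eq:count} says that $N(\rho)+\nu t+o(\theta m)$ atoms satisfy $t_i<t$.

We often use Markov's inequality in the following form:
\begin{equation}\label{eq:markov}
\textstyle\sum_i\xi_i^2=o(\theta^3m)\quad\Longrightarrow\quad\xi_i=o(\theta)\text{ uniformly, outside a set of }o(\theta m)\text{ indices}.
\end{equation}
It applies to $\xi_i=\ip{\ba_i}{\bp-\us}/\rho$ and to $\xi_i=\ip{\ba_i}{\tilde\bp-\us}/\rho$, since in both cases $\sum_i\xi_i^2=O(md^2)$.

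For constant $k$ we also need the Huber function with threshold $\bar w\triangleq\sqrt{k+1}-\sqrt{k-1}$, and its primitive:
\[
\psi(z)\triangleq\tfrac12\min(z,\bar w)^2+\bar w(z-\bar w)_+,\qquad
\Psi(Y)\triangleq\int_0^Y\psi=\frac{Y^3-(Y-\bar w)_+^3}{6}\qquad(z,Y\ge0).
\]
The function $\psi$ is nondecreasing, $\bar w$-Lipschitz and at most $z^2/2$. Since $\psi(\sqrt{k+1})=1$, the concave function $Y-\Psi(Y)$ is maximal at $Y=\sqrt{k+1}$. Substituting this value gives
\begin{equation}\label{eq:Gamma}
Y-\Psi(Y)+\tfrac12\bar w(k-1)\le\Gamma_k,\qquad\text{with equality at }Y=\sqrt{k+1}.
\end{equation}

\medskip
\noindent\emph{Step 1: the reference domes.}
By~\eqref{eq:dome} with $\bo=\bp$, $\Scr(\Hdome(\xo,\bu))=N(\rho)+o(\theta m)$.

Suppose now that $\Delta=o(\theta\gap)$. By Lemma~\ref{lem:radius}, $\Delta=o(\theta\rho^2)$. Since $\theta^2\ge1/m$, this gives $d^2\le2\Delta=o(\theta^3)$. For the dome $\Hdome(\x,\bu)$, \eqref{eq:proj} and Lemma~\ref{lem:radius} give $\rho^2+\|\bo-\bp\|^2\le r^2\le\rho^2+\Delta$. So $r=\rho(1+o(\theta))$ and $\|\bo-\us\|^2=o(\theta^3)$. By~\eqref{eq:dome} and~\eqref{eq:count}, this dome also screens $N(\rho)+o(\theta m)$ atoms.

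It remains to prove that
\begin{equation}\label{eq:goal}
M_k(\bu)=N(\rho)+\Gamma_k\nu\zeta+o(\theta m).
\end{equation}

\medskip
\noindent\emph{Step 2: a necessary condition for screening.}
Fix any cuts $\cH(\x_1),\dots,\cH(\x_k)$ and let $\cZ$ be the set of screened atoms. By~\eqref{eq:J}, $|\cJ'|=o(k\theta/\eta^2)=o(k)$. Let $\bar\x_l$ be as in Lemma~\ref{lem:witness}, and let $\cK=\bigcap_l\cH(\bar\x_l)\supseteq\cU$. In Steps 3 and 4 we choose a point $\bv\in\cK$ and a subspace $\cW$ containing $\bc-\bv$ and all $\A\bar\x_l$, such that
\begin{equation}\label{eq:choice}
\dim\cW\le k+1,\qquad\beta\triangleq\|\bv-\bp\|/\rho\le\eta/4,\qquad q(\bv)\ge\rho^2(1+\beta^2).
\end{equation}
Given such a choice, put
\[
\omega\triangleq\sqrt{1+\beta^2}-1,\qquad b_i\triangleq|\ip{\ba_i}{\bv-\bp}|/\rho,\qquad\pi_i\triangleq\|\Pj_\cW\ba_i\|^2 .
\]
By~\eqref{eq:trace}, $\pi_i\le\eta^3$ for all but $O(k/\eta^3)=o(\theta m)$ atoms. For these atoms and all $j\ne i$, $|\ip{\ba_j}{\Q\ba_i}|\le O(\mu)+\eta^{3/2}=o(\eta)$. On the other hand, $\delta_j(\bv)\ge\eta\lambda/4$ for $j\notin\cJ$. Lemma~\ref{lem:witness} thus applies with $r=\rho(1+\omega)$: if such an atom is screened, then $\delta_i(\bv)>\rho(1+\omega)\sqrt{1-\pi_i}$. By~\eqref{eq:markov}, $\delta_i(\bv)/\rho\le1-t_i+b_i+o(\theta)$ for all but $o(\theta m)$ atoms. Hence there is $\cZ'\subseteq\cZ$, with $|\cZ\setminus\cZ'|=o(\theta m)$, such that
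\begin{equation}\label{eq:nec}
t_i+\omega\le b_i+\big(\tfrac12+o(1)\big)\pi_i+o(\theta)\qquad\text{uniformly in }i\in\cZ'.
\end{equation}
The right-hand side is $o(1)$, while $t_i=1-o(1)$ on $\cS_+$. So $\cZ'$ is disjoint from $\cS_+$.

\medskip
\noindent\emph{Step 3: upper bound when $k\to\infty$.}
Take $\bv=\bp$, and let $\cW$ be spanned by $\bc-\bp$ and the $\A\bar\x_l$. Then $\omega=b_i=0$. Let $\cT\subseteq\{i\in\cZ':t_i\ge0\}$ with $|\cT|\le2\sqrt{k\kappa\nu}$. The space $\cW$ lies in the range of $\A_\cJ$, so its intersection with the range of $\Pj_+$ has codimension at most $|\cJ'|$ in $\cW$. By~\eqref{eq:rip} and~\eqref{eq:trace},
\[
\textstyle\sum_{i\in\cT}\pi_i\le(k+1)(\kappa+o(1))+O(|\cJ'|)=k\kappa+o(k).
\]
By~\eqref{eq:count}, the $l$th smallest value of $t_i$ on $\cT$ is at least $l/\nu-o(\theta)$. Summing~\eqref{eq:nec} over $\cT$ and using $\theta|\cT|=O(k)$, we obtain $|\cT|^2/(2\nu)\le k\kappa/2+o(k)$. Thus $|\cT|\le(1+o(1))\sqrt{k\kappa\nu}$. As this holds for every such subset, it holds for the whole set $\{i\in\cZ':t_i\ge0\}$. Exactly $N(\rho)$ atoms have $t_i<0$, and $\Gamma_k\sim\sqrt k$. This proves the upper bound in~\eqref{eq:goal}.

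\medskip
\noindent\emph{Step 4: upper bound when $k$ is constant.}
Here $\theta\asymp m^{-1/2}$, and $\cJ'$ is empty for large $m$. Let $\bv_0$ be the projection of $\bc$ onto $\cK$, so that $\bc-\bv_0$ is a combination of the $\A\bar\x_l$. By~\eqref{eq:proj}, $q(\bv_0)\ge\rho^2+\|\bv_0-\bp\|^2$. Since $q$ is concave, $q(\bv)\ge\rho^2+\|\bv-\bp\|^2$ on the whole segment $[\bp,\bv_0]$.

If $\|\bv_0-\bp\|\le\eta\rho/4$, take $\bv=\bv_0$ and let $\cW$ be the span of the $\A\bar\x_l$. Otherwise, take the point $\bv$ of the segment with $\beta=\eta/4$, and add $\bc-\bp$ to this span. In both cases~\eqref{eq:choice} holds, and $\cW$ and $\bv-\bp$ lie in the range of $\Pj_+$.

We have $\sum_ib_i^2=O(\omega)$ and $\sum_i\pi_i=O(1)$. So~\eqref{eq:nec} implies
\begin{equation}\label{eq:tail}
|\{i\in\cZ':t_i+\omega\ge a\}|=O(\omega/a^2+1/a)\qquad\text{for }a\ge\theta .
\end{equation}
Let $K\ge1$ be a constant. If $\omega\ge K\theta$, the choice $a=\omega$ gives $|\cZ'|\le N(\rho)+O(\sqrt m/K)$. This is below the claimed bound once $K$ is large enough.

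Assume therefore that $\omega<K\theta$. Then $\beta=O(m^{-1/4})<\eta/4$, so $\bv=\bv_0$ and $\dim\cW\le k$. Let $\cT=\{i\in\cZ':t_i\ge-\omega\}$. By~\eqref{eq:count} and by~\eqref{eq:tail} with $a=\theta$, we have $Y\triangleq|\cT|/(\nu\zeta)=O(1)$. By~\eqref{eq:axis}, the direction $\bc-\bv$ of $\cW$ contributes only $O(|\cT|\mu^2)=o(1)$ to $\sum_{i\in\cT}\pi_i$. Applying~\eqref{eq:rip} to the remaining directions of $\cW$, and to $\bv-\bp$, gives
\[
\textstyle\sum_{i\in\cT}\pi_i\le(k-1)\kappa+o(1),\qquad\sum_{i\in\cT}b_i^2\le(\kappa+o(1))\beta^2=2\kappa\omega+o(\theta).
\]
By~\eqref{eq:nec} and the properties of $\psi$,
\[
\psi\Big(\frac{t_i+\omega}{\zeta}\Big)\le\frac{b_i^2}{2\zeta^2}+\big(\tfrac12+o(1)\big)\frac{\bar w\pi_i}{\zeta}+o(1)\qquad\text{for }i\in\cT .
\]
By~\eqref{eq:count}, the $l$th smallest value of $(t_i+\omega)/\zeta$ on $\cT$ is at least $l/(\nu\zeta)-o(1)$. We sum over $\cT$, divide by $\nu\zeta$ and use $\nu\zeta^2=\kappa$. This yields
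\[
\Psi(Y)\le\omega/\zeta+\tfrac12\bar w(k-1)+o(1).
\]
By~\eqref{eq:Gamma}, $Y-\omega/\zeta\le\Gamma_k+o(1)$. Finally, $N(\rho)-\nu\omega+o(\sqrt m)$ atoms have $t_i<-\omega$. Hence
\[
|\cZ|\le N(\rho)+\nu\zeta\,(Y-\omega/\zeta)+o(\sqrt m)\le N(\rho)+\Gamma_k\nu\zeta+o(\sqrt m).
\]

\medskip
\noindent\emph{Step 5: a sufficient condition for screening.}
Fix $\epsilon\in(0,1)$ and let $\E\triangleq\A^\top\Pj_-\A-\kappa\mathbf I$. From $d^2=O(1/m)$ and $d^2=o(\theta^3)$ we get $d^2=o(\theta m^{-2/3})$, hence $\tau d^2/\rho^2=o(\theta)$.

Consider $k$ tilts, and a vector $\bw$ in their convex hull with $O(\theta m)$ nonzero entries and $\|\bw\|^2=O(\theta)$. By~\eqref{eq:rip}, the square root in~\eqref{eq:test} is at most $1+\frac\kappa2\|\bw\|^2+o(\theta)$. We discard the $o(\theta m)$ atoms excluded by~\eqref{eq:markov} for $\xi_i=\ip{\ba_i}{\tilde\bp-\us}/\rho$; this set does not depend on $\bw$. For the other atoms, \eqref{eq:test} with the lower signs gives $-\ip{\ba_i}{\bv}\le\rho(1+o(1))<\lambda$, since $\alpha'<1$. With the upper signs, it shows that atom $i$ is screened for large $m$ as soon as
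\begin{equation}\label{eq:suff}
t_i+\epsilon\theta\le\kappa\big(\bw(i)-\tfrac12\|\bw\|^2\big)+(\E\bw)(i).
\end{equation}
The vector $\bw$ may depend on $i$. The vectors built below are supported on atoms with $t_i=O(\theta)$. There are $O(\theta m)$ such atoms, and they lie outside $\cS_+$.

\medskip
\noindent\emph{Step 6: construction when $k\to\infty$.}
Say that an atom has rank $l$ if its $t_i$ is the $(N(\rho)+l)$th smallest. By~\eqref{eq:count}, $t_i=l/\nu+o(\theta)$ when $l=O(\theta m)$. Let $l_j=\lfloor\nu(\zeta\sqrt j-2\epsilon\theta)\rfloor$. For $1\le j\le k-1$, let $\cT_j$ be the set of atoms with rank in $(l_{j-1},l_j]$. We use the $k$ tilts $\mathbf 0$ and $\bw_j=\one_{\cT_j}/|\cT_j|$.

We have $|\cT_j|=\nu\zeta/(\sqrt j+\sqrt{j-1})+O(1)$, so $\|\bw_j\|^2=1/|\cT_j|=O(\theta)$. Since $\zeta=o(\theta)$, every $i\in\cT_j$ satisfies
\[
\kappa\big(\bw_j(i)-\tfrac12\|\bw_j\|^2\big)=\frac{\kappa}{2|\cT_j|}=\zeta\sqrt j+o(\theta)\ge t_i+2\epsilon\theta-o(\theta).
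\]
By~\eqref{eq:rip}, $\sum_j\sum_{i\in\cT_j}(\E\bw_j)(i)^2=o(k\theta)=o(\theta^3m)$. By~\eqref{eq:markov}, condition~\eqref{eq:suff} thus holds for all but $o(\theta m)$ atoms of $\bigcup_j\cT_j$. The atoms of rank at most $l_0$ satisfy it with $\bw=\mathbf 0$. Therefore
\[
M_k(\bu)\ge N(\rho)+\nu\zeta\sqrt{k-1}-2\epsilon\theta\nu-o(\theta m).
\]
Letting $\epsilon\to0$ gives the lower bound in~\eqref{eq:goal}.

\medskip
\noindent\emph{Step 7: construction when $k$ is constant.}
Let $Y=\sqrt{k+1}$ and $\Omega\triangleq\frac12\int_0^Y\min(z,\bar w)^2\,\mathrm dz$. Since $(Y-\bar w)^2=k-1$, we have $\Omega=\Psi(Y)-\frac12\bar w(k-1)$. So $Y-\Omega=\Gamma_k$ by~\eqref{eq:Gamma}. Put
\[
z_i\triangleq\Omega+(t_i+2\epsilon\theta)/\zeta,\qquad\cT\triangleq\{i:0\le z_i\le Y\}.
\]
For $i\in\cT$, define
\[
\bw_0(i)\triangleq\frac\zeta\kappa\min(z_i,\bar w),\qquad\phi_i\triangleq\frac{2\zeta}\kappa(z_i-\bar w)_+ ,
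\]
and set both to zero outside $\cT$. All these numbers are $O(\theta)$. By~\eqref{eq:count}, a subinterval of $[0,Y]$ of length $a$ contains $\nu\zeta(a+o(1))$ of the $z_i$. Comparing sums with integrals, we obtain
\[
\tfrac\kappa2\|\bw_0\|^2=\Omega\zeta+o(\theta),\qquad\textstyle\sum_i\phi_i=k-1+o(1).
\]

Split the atoms with $\phi_i>0$ into $k-1$ groups, on each of which the $\phi_i$ sum to $1+o(1)$. If $k=1$ there are no such atoms. Let $\bff_j$ have entries $\pm\sqrt{\phi_i}$ on group $j$ and zero elsewhere. Choosing the signs greedily ensures $\sum_i\bff_j(i)=O(\sqrt\theta)$. As $\bw_0$ is constant on the groups, $\ip{\bw_0}{\bff_j}=O(\theta^{3/2})$. With $L=k\max_i\sqrt{\phi_i}$, we use the $k$ tilts
\[
\bw_0+L\bff_1,\quad\dots,\quad\bw_0+L\bff_{k-1},\quad\bw_0-L\textstyle\sum_j\bff_j .
\]
Their $\ell_1$ norms are $O(\theta|\cT|)=O(1)$. Their convex hull contains $\bw_0+a\bff_j$ whenever $|a|\le L/k$: give weight $(1-a/L)/k$ to every tilt and add $a/L$ to the $j$th weight.

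For an atom $i$ in group $j$, choose $\bw=\bw_0+\bff_j(i)\bff_j$. For any other atom with $z_i\le Y$, including those with $z_i<0$, choose $\bw=\bw_0$. In all cases $\|\bw\|^2=O(\theta)$, and
\[
\kappa\big(\bw(i)-\tfrac12\|\bw\|^2\big)=\kappa\bw_0(i)+\tfrac\kappa2\phi_i-\Omega\zeta+o(\theta)=\zeta\big((z_i)_+-\Omega\big)+o(\theta)\ge t_i+2\epsilon\theta-o(\theta).
\]

It remains to control the last term of~\eqref{eq:suff}. Let $\cT'$ consist of $\cT$ and of the $\lceil\sqrt m\rceil$ atoms with $z_i<0$ for which $|(\E\bw_0)(i)|$ is largest. This set is disjoint from $\cS_+$ and has size $O(\sqrt m)$. By~\eqref{eq:rip},
\[
\textstyle\sum_{i\in\cT'}(\E\bw_0)(i)^2=o(\theta),\qquad\sum_{i\in\cT}\bff_j(i)^2\,(\E\bff_j)(i)^2=o(\theta).
\]
Here $\theta\asymp\theta^3m$, so~\eqref{eq:markov} applies to both sums. Hence the last term of~\eqref{eq:suff} is $o(\theta)$ for all but $o(\sqrt m)$ atoms of $\cT'$. By the choice of $\cT'$, it is then $o(\theta)$ for all atoms outside $\cT'$ with $z_i<0$.

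All but $o(\sqrt m)$ of the atoms with $z_i\le Y$ are therefore screened. These are the atoms with $t_i\le\Gamma_k\zeta-2\epsilon\theta$. By~\eqref{eq:count},
\[
M_k(\bu)\ge N(\rho)+\Gamma_k\nu\zeta-2\epsilon\theta\nu-o(\sqrt m).
\]
Letting $\epsilon\to0$ completes the proof of~\eqref{eq:goal}. \qed

\end{document}
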